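# Dynamic Pricing with Limited Supply and No Sales History

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller has $k$ identical items and posts prices to $n$ sequential buyers, whose values are independent samples from an unknown distribution on $[0,1]$. If the distribution were known, the best strategy would be a *price table*: the price would depend only on the numbers of remaining items and remaining buyers. Learning strategies instead consult a record of past prices and outcomes. We ask how well a single table, with no such record, can do for all distributions at once.

We determine the optimal regret exponent for both standard benchmarks. Suppose $n\ge k^{4/3}$. Against the best fixed price, a table achieves regret $k^{2/3+o(1)}$. Thus the optimal exponent of Babaioff, Dughmi, Kleinberg and Slivkins requires no history. Against the optimal offline mechanism, a table achieves $O(k^{3/4}\log k)$, and every table suffers $\Omega(k^{3/4})$. This separates two benchmarks that are equally hard for unrestricted strategies. For general $n\ge 2k$ both rates acquire an additive term $\Theta(k^2/n)$, which disappears whenever the best fixed price sells out.

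## 1 Introduction

Picture a theatre that hands its box office a printed table. The clerk looks up how many seats and how many customers remain, and quotes the price in that cell. Nobody records which prices were quoted or accepted. For a theatre that knows its demand this loses nothing, since the optimal pricing strategy has exactly this form [7].

For unknown demand, Babaioff, Dughmi, Kleinberg and Slivkins [2] designed a detail-free strategy, $\mathtt{CappedUCB}$, with near-optimal regret $O((k\log n)^{2/3})$ against the best fixed price. It uses the opposite information. It keeps statistics for every price, and its index deliberately ignores the current numbers of items and agents. This suggests a question: are those two numbers enough on their own? Can one table be nearly right for every demand distribution?

**Our model.** There are $k$ items and $n$ agents, who arrive one per round. Their values are drawn independently from an unknown distribution $F$ on $[0,1]$. An agent buys if her value is at least the posted price. In particular, price $0$ always sells and price $\infty$ never does.

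Let $s_t$ be the number of sales in the first $t$ rounds. A *table* is a function $\pi$ that offers price $\pi(t,s_t)$ in round $t+1$, with $\pi(t,k)=\infty$. It may depend on $k$ and $n$, but not on $F$. A *randomized table* is drawn at random before the first round.

As in [2], the *fixed-price benchmark* is the expected revenue of the best fixed price for $F$, and the *offline benchmark* is that of the optimal offline mechanism for $F$. Let $S(p)=\Pr[v\ge p]$ and $\nu(p)=p\min(k,nS(p))$. We say that supply is *scarce* if some maximizer of $\nu$ has $S(p)\ge k/n$. For monotone hazard rate distributions this holds whenever $k\le n/e$.

**High-level discussion.** A table can store information only in the sales count, which it steers by giving items away or turning agents away. This is a poor memory. It is shaken by every random purchase, and changing it by $d$ costs about $d$ in revenue. Moreover, two executions cannot pass each other without meeting, and when they meet the table forgets which is which.

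Suppose we aim for accuracy $1/m$, that is, regret $k/m$. Then only about $k/m$ values of the count are affordable at any time. A natural learner stores a target revenue, a candidate price and a test statistic, each with about $m$ values. Solving $m^3=k/m$ gives regret $k^{3/4}$.

To reach $k^{2/3}$, we make room for a test statistic at only a few prices at a time. The schedule for doing so is fixed in advance, yet it quickly dislodges the seller from any bad price. For the offline benchmark the seller must remember *two* prices along with the target revenue, and we prove that the $m^3$ barrier is then real.

**Contributions.** All asymptotics are as $k\to\infty$, uniformly in $n$ and $F$.

**Theorem 1.1.** *For $n\ge2k$ there is a deterministic table whose expected revenue, for every demand distribution, is at least the fixed-price benchmark minus $\big(k^{2/3+o(1)}+k^2/n\big)$. If supply is scarce, the term $k^2/n$ can be dropped.*

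The exponent $2/3$ is optimal even for unrestricted strategies [2]. For regular distributions the two benchmarks differ by $O(\sqrt k)$ [13], so there the same bound holds against the offline benchmark. For arbitrary distributions the exponent changes.

**Theorem 1.2.** *For $n\ge2k$ there is a deterministic table whose expected revenue, for every demand distribution, is at least the offline benchmark minus $\big(O(k^{3/4}\log k)+k^2/n\big)$. If supply is scarce, the term $k^2/n$ can be dropped.*

**Theorem 1.3.** *For $n\ge 2k$, every table, even a randomized one, earns $\Omega(k^{3/4})$ less than the offline benchmark on some distribution for which supply is scarce.*

Without scarcity, a loss of order $k^2/n$ is unavoidable (Claim 6.2). So the bounds are tight for all $n\ge 2k$, up to a factor $k^{o(1)}$ in Theorem 1.1 and $O(\log k)$ in Theorem 1.2. For $k^{4/3}\le n\le\mathrm{poly}(k)$, the optimal exponents of $k$ are:

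| | fixed-price benchmark | offline benchmark |
|---|---|---|
| unrestricted strategies | $2/3$ [2] | $2/3$ [3] |
| tables (this paper) | $2/3$ | $3/4$ |

## 2 Related Work

**Dynamic pricing.** Pricing by stock and time under known demand is classical; see Gallego and van Ryzin [7]. For unknown demand, Kleinberg and Leighton [9] treat unlimited supply. Besbes and Zeevi [5] and Wang, Deng and Ye [12] treat limited supply under regularity assumptions.

The closest papers are [2] and Badanidiyuru, Kleinberg and Slivkins [3]. The latter obtain regret $\tilde O(k^{2/3})$ against the best mixture of prices, and hence against the offline benchmark. All these learning strategies store statistics of past offers. We know of no published regret bound for tables under arbitrary unknown demand. Our hard instances use the perturbed equal-revenue idea of [9], with two perturbations and a marginal cost.

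**Other work.** Bandits with little memory were studied by Cover and Hellman [6] and Liau et al. [10]. There the memory is a separate device that can be rewritten for free. Gore and Kalyanakrishnan [8] study a different restriction, in which each arm's index sees only that arm's history. Steering by cumulative consumption is familiar from dual descent for online allocation [4], where requests are seen before acting. The property that executions cannot cross makes a table resemble the monotone branching programs of Meka and Zuckerman [11].

## 3 Preliminaries

Let $\rho=k/n\le\frac12$ and $q(p)=S(p)/\rho$. Thus $q(p)=1$ means that price $p$ sells at exactly the pace that exhausts the supply. Put $\Lambda=4\ln k$.

**Benchmarks.** The fixed-price benchmark is at most $\max_p\nu(p)$. Let
$$\mathrm{LP}=n\sup\{\mathbb E[pS(p)]:\ \mathbb E[S(p)]\le\rho\},$$
where the supremum is over random prices $p$. The offline benchmark is at most $\mathrm{LP}$, by the standard ex ante relaxation [1, 13]. It is at least $\mathrm{LP}-\sqrt k$, because offering independent copies of $p$ oversells by at most $\sqrt k$ in expectation.

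### 3.1 Programming a table

We design tables as if supply were unlimited and then stop them at $k$ sales. This loses at most $(s_n-k)^+$.

A *program* is a sequence of steps of fixed lengths, together with a deterministic integer *baseline* $b_t$. We say that a *token* sits at position $s_t-b_t$. Any rule that determines the price from the round and the position is a table. There are two kinds of steps.

In a *selling step*, the baseline advances by $\lceil\rho t\rceil$ during the first $t$ rounds. The token then moves by at most one per round. It cannot fall at price $0$ or rise at price $\infty$. It can also *idle* in place, by offering $0$ when the baseline advances and $\infty$ otherwise.

The other kind of step is a *move*.

**Lemma 3.1.** *Let $f$ be a nondecreasing integer-valued map on the currently possible positions, with $|f(y)-y|\le d$. A table can apply $f$ in $2d$ rounds while the baseline advances by $d$.*

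*Proof.* From position $y$, offer $0$ for $f(y)-y+d$ rounds and then offer $\infty$. After $t$ rounds the count, relative to the old baseline, is $\min(y+t,f(y)+d)$. Suppose it is the same for $y<y'$. The common value is below $y'+t$, so it equals $f(y')+d\ge f(y)+d$. Hence both executions have finished selling, and both prescribe $\infty$. ∎

The *cost* of a step is the larger of the baseline's advance and $\rho$ times the number of rounds. Total sales exceed $k$ by at most the cost of all moves, plus the number of selling steps, plus the range of the token.

**Lemma 3.2.** *Starting from any stopping time, let $K_t$ be the number of sales in the next $t$ offers, and $\mu_t$ the sum of their sale probabilities. For each $\gamma\in(0,1]$, with probability at least $1-2k^{-4}$ we have $|K_t-\mu_t|\le\gamma\mu_t+\Lambda/\gamma$ for all $t$.*

*Proof.* Since $e^{\pm\gamma}-1\mp\gamma\le\gamma^2$, the processes $\exp(\pm\gamma(K_t-\mu_t)-\gamma^2\mu_t)$ are supermartingales. Apply the maximal inequality. ∎

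For $\delta\in(0,1]$, taking $\gamma=\delta/4$ gives
$$\begin{aligned}\mu_t\ge(1+\delta)\rho t-1&\ \Rightarrow\ K_t\ge(1+\delta/2)\rho t-O(\Lambda/\delta),\\ \mu_t\le(1-\delta)\rho t+1&\ \Rightarrow\ K_t\le(1-\delta/2)\rho t+O(\Lambda/\delta).\end{aligned}\tag{1}$$
We invoke Lemma 3.2 only $O(k)$ times per execution. An execution is *clean* if no invocation fails, which has probability $1-O(k^{-3})$.

To compare $q(p)$ with a number $\sigma>0$, we use the rule $\mathtt{Probe}(p,\sigma)$. It offers $p$ in the rounds $t$ at which $\lfloor\alpha t\rfloor$ increases.

- If $\sigma\ge1$, then $\alpha=1/\sigma$ and the other rounds have price $\infty$.
- If $\sigma<1$, then $\alpha=(1-\rho)/(1-\rho\sigma)\ge\frac12$ and the other rounds have price $0$.

In both cases, over any $t$ consecutive rounds,
$$\big|\mu_t-\rho t\,\big(1+\alpha(q(p)-\sigma)\big)\big|\le1.\tag{2}$$

### 3.2 Lanes

A lane is a short interval of positions in which the token earns a target revenue $V\in(0,1]$ per item. We call $V$ the *level*. For $u\in(0,3]$, the *quota* of price $p$ is
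$$\sigma_u(p)=\frac{u}{u+p-V},$$
taken to be $\infty$ if the denominator is not positive.

Fix an accuracy $\epsilon\le\frac12$, a number $d\in(0,1]$ and a price $h\ge V+d$. Let $\beta=\frac12\ln(1+d/3)$, and let $W\ge2+\beta^{-1}\ln(3/\epsilon)$ be an integer. Unless stated otherwise $W$ is the smallest such integer, so $W=O(d^{-1}\log(1/\epsilon))$.

Positions in a lane are measured from its *origin*. The lane offers $\infty$ at its top position $W$, and $h$ at positions $0,\dots,W-1$. There are two designs below the origin.

- A *one-price lane* offers prices from $\{0,h\}$ there, in any manner. For such a lane we set $u=V/(1-\rho)$, so that $q(0)=\sigma_u(0)$.
- A *two-price lane* offers a price $l\le V-d$ at positions $-W+1,\dots,-1$, and offers $0$ at position $-W$.

During a selling step, let $y$ denote the position computed with $\rho t$ in place of $\lceil\rho t\rceil$. The true position is $\lfloor y\rfloor$. Each round changes $y$ by $X-\rho$, where $X$ indicates a sale.

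**Lemma 3.3.** *Let $x\in[0,1]$ and $u\in(0,3]$. Suppose $\sigma_u(p)<\infty$ and $q(p)\ge\sigma_u(p)-x(1+\sigma_u(p))$ for $p=h$, and also for $p=l$ in a two-price lane. Then there is an $O(1)$-Lipschitz function $\Psi$ such that, in every round spent in the lane,*
$$\mathbb E[pX+\Psi(y+X-\rho)-\Psi(y)]\ge\rho\,(V-O(x+\epsilon)).$$

*Proof.* For $y\ge1$ let $z(y)=-\min(u,\epsilon e^{\beta y})$. For $y<1$ let $z(y)=0$ in a one-price lane and $z(y)=\min(3,\epsilon e^{-\beta y})$ in a two-price lane. Define $\Psi$ by $\Psi'=u-V+z$, which is nonincreasing.

The expectation equals $S(p)\big(p+\Psi(y+1-\rho)-\Psi(y-\rho)\big)-\big(\Psi(y)-\Psi(y-\rho)\big)$. Put $A=p-V+u+z(y+1)$. By concavity of $\Psi$, it suffices to show
$$q(p)A\ge u+z(y-1)-O(x+\epsilon).\tag{3}$$
At the top, nothing sells and $z(y-1)=-u$. At the bottom of a two-price lane, $z(y\pm1)=3$ and $q(0)A\ge2(u+2)$. So (3) holds at both.

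At all other positions we have $0\le A=O(1)$ and $\sigma_u(p)A=u+\sigma_u(p)z(y+1)$. By the hypothesis on $q$, it is enough to check that $\sigma_u(p)z(y+1)\ge z(y-1)-O(\epsilon)$.

- For $y\ge2$, this follows from $\sigma_u(h)\le e^{-2\beta}$.
- For $0\le y<2$, both $z(y\pm1)$ are $O(\epsilon)$ in absolute value, and $\sigma_u(h)\le 1$.
- For $y<0$, either $z(y\pm1)=0$, or $p=l$ and $\sigma_u(l)\ge e^{2\beta}$. ∎

At level $V=0$ we set all quotas to $0$. The conclusion is then trivial with $\Psi=0$.

## 4 The main technical result: Theorem 1.1

Let $\psi(z)=(1-\rho)z/(1-\rho z)$. On $[0,1]$ this function is increasing and 2-Lipschitz, with $\psi(1)=1$ and $\psi(z)\ge(1-\rho)z$. Define
$$V^\circ=\max_p\ p\,\psi(\min(1,q(p))).$$
This is the best revenue per item from one price when any shortfall in pace is made up by gifts. We have $kV^\circ\ge\max\nu-k^2/n$ in general, and $kV^\circ=\max\nu$ if supply is scarce. So Theorem 1.1 follows from the next lemma.

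**Lemma 4.1.** *Some deterministic table has expected revenue at least $kV^\circ-k^{2/3+o(1)}$ for every $F$.*

### 4.1 Our pricing strategy

The program runs in phases $m=2,4,8,\dots$ until the agents run out. Fix a phase and let $\epsilon=1/m$. Logarithms in this section are binary.

Each level $V\in\{0,\epsilon,\dots,1\}$ has $m$ one-price lanes, numbered $r=0,\dots,m-1$. Lane $r$ has $d=(r+1)\epsilon$ and $h=V+d$. The lanes are stacked without gaps, with higher levels above lower ones and lane $r$ just above lane $r+1$. A token can leave a lane only by falling into the next one.

A lane's quota $\sigma=\sigma_u(h)<1$ satisfies $h\psi(\sigma)=V$. Its *deficit* is $x=\max(0,\sigma-q(h))$. We want the token to fall quickly through lanes with large deficits.

**The schedule.** The phase has $60m$ selling steps, called *slots*. Let $B=2^{\lceil\sqrt{\log k}\rceil}\ge4$, and let $L$ be the largest integer with $B^L\le m$. For slot $t$, define sets of lane numbers $P_0(t)\subseteq\dots\subseteq P_L(t)$ as follows.

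- $P_0(t)=\{t\bmod m\}$.
- $P_j(t)$ contains each number obtained from a member of $P_{j-1}(t)$ by replacing its last $b$ bits with the last $b$ bits of $tB^j$, for some $0\le b\le\log m$.

Equivalently, each bit of a member of $P_j(t)$ is copied from the same position of some $tB^i$, and the *source* $i\le j$ is nondecreasing from the most to the least significant bit. Note that $|P_j(t)|\le(1+\log m)^j=k^{o(1)}$.

A *$j$-block* is a dyadic interval of $B^j$ lane numbers. It is *active* in slot $t$ if it meets $P_j(t)$. A lane's *tolerance* is $\eta=B^j\epsilon$ for the least $j$ such that its $j$-block is active, and $\eta=\infty$ if there is none. Thus $\eta\le B^j\epsilon$ exactly when the lane's $j$-block is active.

**One slot.** A lane with tolerance $\eta$ has $\lceil C\Lambda/\eta\rceil$ positions below its origin, or one position if $\eta=\infty$. Here $C$ is a large constant. If $\sigma>2\eta$, these positions run $\mathtt{Probe}(h,\sigma-2\eta)$. Otherwise they offer $0$.

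The total width of a level is at most
$$O(m\log^2m)+\sum_{j\le L}|P_j(t)|\,B^j\cdot O(\Lambda m/B^j)=m\,k^{o(1)}.$$
We enlarge $W$ in the last lane so that every level has the same width $Z=mk^{o(1)}$ in every slot of the phase.

Lanes *close* in order. Let $Z_r$ be the total width of lanes $0,\dots,r$. After round $\lceil C'mZ_r/\rho\rceil$ of the slot, lane $r$ offers $0$ at its lowest position, where $C'$ is another large constant. The slot ends when the last lane closes, so its cost is $O(mZ)$.

**Moves.** Between slots, a move of cost $O(Z)$ sends all positions of each lane to that lane's new origin. Between phases, a move of cost $m^2k^{o(1)}$ sends all of level $V$ to the origin of lane $0$ at level $\min(1,V+3\epsilon)$. Both maps are nondecreasing. The first phase starts at the origin of lane $0$ at level $1$.

### 4.2 Analysis of the pricing strategy

The following claims concern clean executions.

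**Claim 4.2.** *Suppose that during a slot the token visits a lane with deficit $x$, tolerance $\eta$ and total width $w$.*

*(a) If $x\le\eta$, it does not leave the lane in this slot.*

*(b) If $x>3\eta$, it leaves in this slot, after $O(w/(x\rho))$ rounds. The only possible exception is lane $0$, in a slot in which the token arrives from the level above.*

*Proof.* (a) If $\sigma\le2\eta$, the token cannot fall out. Otherwise $q(h)$ exceeds the probe's threshold by at least $\eta$. Each time the token steps below the origin, apply (1) and (2) with $\delta=\eta/2$. The token then sinks by only $O(\Lambda/\eta)$. Such steps occur only when the baseline advances, so there are $O(k)$ of them in the whole execution.

(b) Here $q(h)$ is below the probe's threshold by $x-2\eta\ge x/3$. Until the lane closes, every offer in it sells with at most the probability of the probe's offer for that round. So (1) with $\delta=x/6$ gives the time bound.

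Apart from the exception, the token either starts the slot in this lane or enters it before the previous lane closes. It therefore has at least $C'mw/\rho-1$ rounds before this lane closes. This suffices because $x>3/m$. ∎

A *sweep* is a sequence of consecutive slots in which consecutive $j$-blocks are active. The next claim is the purpose of the schedule: wherever the token can be dislodged, a sweep soon follows.

**Claim 4.3.** *Let $I$ be a dyadic interval of lanes with $|I|>B^j$. Suppose a $j$-block in the first half of $I$ is active in slot $t$. Then within slots $t,\dots,t+2|I|/B^j$ there is a sweep that starts at or before this block and reaches the end of $I$.*

*Proof.* Let $|I|=2^b$, and let $r\in P_j(t)$ lie in the block. The bit of $r$ of weight $2^{b-1}$ is zero. Let $i$ be its source, so that $tB^i\bmod2^b<2^{b-1}$. All higher bits have sources at most $i$.

Consider the slots $t'\ge t$ with $\lfloor t'B^i/2^b\rfloor=\lfloor tB^i/2^b\rfloor$. The same equality then holds with any smaller index in place of $i$. Hence $P_j(t')$ contains the point of $I$ whose last $b$ bits are those of $t'B^j$. This point cycles through $I$ at one $j$-block per slot.

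If $i=j$, the point starts at $r$ and persists to the end of $I$. If $i<j$, it persists for at least $2^{b-1}/B^{j-1}\ge2|I|/B^j$ slots, and the first $2|I|/B^j$ of these contain a full pass through $I$. ∎

Say that the token *rests* in a lane during a slot if it visits the lane and $x\le3\eta$.

**Claim 4.4.** *For each level and each $j\le L$, the token rests in a lane of that level with deficit above $3B^j\epsilon$ in only $O(m\log m/B^j)$ slots.*

*Proof.* Split the lanes of the level with deficit above $3B^j\epsilon$ into maximal runs of consecutive lanes. By Claim 4.2(b), a sweep of $j$-blocks cannot overtake a token inside a run.

Suppose a run starts at lane $0$. The point $tB^j\bmod m$ always belongs to $P_j(t)$, so the token leaves this run within $2m/B^j+1$ slots.

Every other run is preceded by a lane $r$ with deficit at most $3B^j\epsilon<B^{j+1}\epsilon$. By Claim 4.2(a), the $j$-block of $r$ is active in the slot in which the token leaves $r$. Let $I$ be the smallest dyadic interval containing $r$ and the run.

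If $|I|\le B^j$, the whole run lies in this active block, and the token crosses it in that slot without resting. Otherwise, since $r$ lies in the first half of $I$, Claim 4.3 shows that the token leaves the run within $3|I|/B^j$ slots.

The midpoint of $I$ separates two adjacent members of the set formed by $r$ and its run. These sets are disjoint, so different runs have different intervals $I$. The lengths of all dyadic intervals sum to $m(1+\log m)$. ∎

**Claim 4.5.** *Throughout a phase, the token's level lies in $[V^\circ-3\epsilon,\ V^\circ+30\epsilon]$.*

*Proof.* We show by induction that each phase starts in $[V^\circ,V^\circ+30\epsilon]$. This is trivial for $m=2$.

Round the price attaining $V^\circ$ down to a multiple of $\epsilon$. This gives a lane with zero deficit at every level $V\le V^\circ-2\epsilon$. The lanes at level $0$ also have zero deficit. The token never leaves such a lane, which proves the lower bound.

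A lane with deficit at most $3\epsilon$ has $V=h\psi(\sigma)\le V^\circ+12\epsilon$, since $h\le2$. So each level above $V^\circ+12\epsilon$ is a single run for $j=0$, and is crossed within $3m$ slots. A complete phase therefore ends in $[V^\circ-3\epsilon,V^\circ+12\epsilon]$. Adding $3\epsilon$ and halving $\epsilon$ completes the induction. ∎

**The total revenue.** Sum Lemma 3.3 over all rounds of all slots, using in each round the function $\Psi$ of the current lane. The expected revenue is at least the expectation of
$$\sum_{\text{rounds}}\big(\rho V-O(\rho(x+\epsilon))-\Delta\Psi\big).$$
This sum is always at least $-O(k)$, so unclean executions are negligible. In a clean execution, we bound its shortfall from $\rho V^\circ$ per round over one phase.

- Rounds spent on moves contribute $m^2k^{o(1)}$.
- The $O(\epsilon)$ terms, including $V^\circ-V$, contribute $O(Z)$ per slot.
- The increments $\Delta\Psi$ telescope during each stay in a lane. Only $O(1)$ levels are visited, so they contribute $O(Z)$ per slot.
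- The $O(1)$ slots in which the level changes contribute $O(mZ)$ each.
- In other slots, the lanes where the token does not rest contribute $O(Z)$ per slot, by Claim 4.2(b).

The resting lanes remain. Let $x_t$ be their largest deficit in slot $t$, so that they contribute $O(mZ\,x_t)$. Since $x_t\le1<B^{L+1}\epsilon$, Claim 4.4 gives
$$\sum_tx_t\le60m\cdot3\epsilon+\sum_{j\le L}3B^{j+1}\epsilon\cdot O(m\log m/B^j)=O(B\log^2m).$$

The phase therefore loses $m^2k^{o(1)}$ in total. A complete phase lasts at least $m^3/\rho$ rounds, so every phase that starts has $m\le2k^{1/3}$. The total loss is $k^{2/3+o(1)}$, and so is the number of sales in excess of $k$. This proves Lemma 4.1. ∎

## 5 The $O(k^{3/4}\log k)$ regret bound (Theorem 1.2)

Define $kV^*$ in the same way as $\mathrm{LP}$, but with the constraint $\mathbb E[S(p)]=\rho$. Mixing in price $0$ shows that $kV^*\ge(1-\rho)\mathrm{LP}\ge\mathrm{LP}-k^2/n$. If supply is scarce, some maximizer of $pS(p)$ has $S(p)\ge\rho$, and mixing in that price shows that $kV^*=\mathrm{LP}$. So it suffices to earn $kV^*-O(k^{3/4}\log k)$.

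Let $m=\Theta(k^{1/4}/\log k)$ be a power of two, and let $\epsilon=1/m$. Levels and candidate prices are multiples of $\epsilon$ in $[0,1]$. The table first searches for a level and two prices, and then enters the corresponding lane.

### 5.1 Certificates and tests

To track estimation errors, define $q_c$ by $1+q_c(p)=(1+q(p))(1+\epsilon)^{-c}$. A larger $c$ is more pessimistic.

Prices $l<V<h$ *certify* $V$ under $q_c$ if, for some $u\in(0,3]$, both satisfy $q_c(p)\ge\sigma_u(p)$. Let $\theta=(V-l)/(h-l)$. The identity $\theta/\sigma_u(h)+(1-\theta)/\sigma_u(l)=1$ shows that certification is equivalent to
$$\text{(i)}\ \ q_c(l)\ge\sigma_3(l),\qquad\text{(ii)}\ \ q_c(h)>0\ \text{ and }\ \frac\theta{q_c(h)}+\frac{1-\theta}{q_c(l)}\le1.$$
(Given (i) and (ii), choose $u$ with $\sigma_u(l)=q_c(l)$.) For constant $c$, price $0$ satisfies (i), because $q(0)\ge2$ and $\sigma_3(0)\le\frac32$.

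**Claim 5.1.** *If no pair certifies a level $V\in(0,1)$ under $q_{45}$, then $V^*\le V+O(\epsilon)$.*

*Proof.* Let $u\le3$ be the least value for which some candidate $l<V$ has $q_{45}(l)\ge\sigma_u(l)$, and put $\lambda=V-u$. Every candidate $p'>\lambda$ other than $V$ satisfies $(p'-\lambda)q_{45}(p')\le u$. For $p'<V$ this holds by minimality of $u$. For $p'>V$ it holds because no pair certifies $V$.

Round an arbitrary price $p\in[0,1]$ down, by at most $2\epsilon$, to a candidate other than $V$. Since $q_{45}$ is nonincreasing and $q\le q_{45}+45\epsilon(1+q)$, we get
$$(p-\lambda)q(p)\le u+O(\epsilon)(1+q(p)).$$
This also holds for prices that never sell. Average it over any random price with $\mathbb E[q(p)]=1$. ∎

A *test of accuracy $\eta\in[\epsilon,1]$* is a selling step of $\lceil Cw/(\eta\rho)\rceil$ rounds, where $w=\lceil C\Lambda/\eta\rceil$ and $C$ is a large constant. Each possible starting position either idles or is assigned an offer rule. In the latter case it must be more than $2w$ away from all other possible positions.

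The token follows its rule until it has been displaced by $w$, and then idles. It *passes* if the displacement is $+w$, and *fails* otherwise. A move then merges the failing outcomes. The total cost is $O(\Lambda/\eta^2)$. The position always reveals the starting point and the number of sales so far, so the rule may depend on both.

**Claim 5.2.** *The following tests exist and are correct in clean executions.*

*(a) For $a,c\ge0$: a test of accuracy $\eta$ that fails if $q_c(p)\le a$ and passes if $q_c(p)\ge a+\eta(1+a)$. For $\eta=\epsilon$, the latter condition reads $q_{c+1}(p)\ge a$.*

*(b) A test of accuracy $\epsilon$ that passes if (ii) holds for $q_1$, and fails unless (ii) holds for $q_{-1}$.*

The proof is in Appendix A.

### 5.2 The search

A *cell* is an interval of $O(m\Lambda)$ positions. It contains a home position, one parking space below it and $m$ parking spaces above it, with enough room around the home for any test. Each level owns a *region* of $2m+2$ cells, and the regions are ordered by level. The total width is $O(m^3\Lambda)$.

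All cells work in lockstep. A cell for which the current test is undefined idles, and this counts as a failure. We use two order-preserving control structures.

- **Scan.** Run up to $m$ tests in turn from the home position. A token that passes the $r$-th test moves to the $r$-th parking space from the top, and idles until the scan ends. To require two tests at once, let tokens that fail the first wait in the lower space during the second.
- **Binary search** over cells or regions $0,\dots,M$. Start at $0$ and use decreasing strides $2^b$. At index $i$, ask a question about $i+2^b$ and move there on a yes; out-of-range indices get a no. This preserves order provided that yes outcomes lie above no outcomes. The final index $i$ is $0$ or got a yes, and either $i=M$ or $i+1$ got a no.

A certificate involves the parameter $u$, which we cannot afford to keep. The next lemma uses $u$ to find $h$, and then forgets $u$.

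**Lemma 5.3.** *For each constant $c\ge0$ there is a program $\mathtt{Find}_c(V)$ of cost $O(m^3\Lambda\log^2m)$ that runs within one region. It ends in the lowest cell, or in a higher cell that names a price $h$. In a clean execution, it names a price whenever $V$ is certified under $q_{c+22}$, and any named price is the high price of a pair certifying $V$ under $q_c$.*

*Proof.* For $d=1,\frac12,\dots,\epsilon$ in turn, we process the class of prices with $h-V\in(d/2,d]$.

Choose $3=u_0>\dots>u_M>u_{M+1}=0$ so that $\zeta=u/(u+d)$ drops by $10\epsilon$ at each step, except that the last drop may be smaller. Then $M\le m/10$. For $h$ in the class, put $\kappa=(h-V)/d$. We have $\sigma_u(h)=\zeta/(\zeta+\kappa(1-\zeta))$, whose derivative in $\zeta$ lies in $[\frac12,2]$. So the numbers $\sigma^i=\sigma_{u_i}(h)$, with $\sigma^{M+1}=0$, drop by at most $20\epsilon$ at each step, and by at least $5\epsilon$ at each step but the last.

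*Finding $u$.* Run a binary search over cells $0,\dots,M$. The question about $i$ is whether any $l<V$ passes a scan with the tests of Claim 5.2(a), taking $a=\sigma_{u_i}(l)$ and $\eta=\epsilon$.

At the final index $i$, some $l$ has $q_c(l)\ge\sigma_{u_i}(l)$; for $i=0$, take $l=0$. Also, every certificate under $q_{c+22}$ has $u>u_{i+1}$, because $\sigma_u(l)$ decreases in $u$. If the high price $h$ of such a certificate is in the current class, then
$$q_c(h)\ge q_{c+22}(h)+22\epsilon\ge\sigma^i+2\epsilon.\tag{4}$$

*Testing $h$.* For each $h$ in the class, we want a successful token to climb to cell $M+1$, and an unsuccessful one to stay exactly where it is. A climber merges with each execution it meets, so it must be separated again by a new test. These tests get cheaper as it climbs.

We run steps $j=0,\dots,M$. In each step, a token in a cell $i\le M$ moves up one cell if it passes the following test.

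- In step $0$, the test fails if $q_c(h)\le\sigma^i$ and passes if $q_c(h)\ge\sigma^i+2\epsilon$.
- In step $j\ge1$, it fails if $q_c(h)\le\sigma^i+2\epsilon$ and passes if $q_c(h)\ge\sigma^i+2\epsilon+3j\epsilon$.

Claim 5.2(a) provides these tests, with accuracies $\epsilon$ and $j\epsilon$. A token that fails step $0$ never moves. A token that passes step $0$ in cell $i$ has $q_c(h)>\sigma^i\ge\sigma^{i+j}+5j\epsilon$ whenever $i+j\le M$. It therefore climbs to cell $M+1$, and $h$ belongs to a certificate under $q_c$ with parameter $u_i$.

We then move cell $M+1$ to the output cell of $h$, where the token idles. Output cells are assigned from the top of the region downward, so this preserves order. After the class is finished, merge cells $0,\dots,M$ into cell $0$. By (4), some price is named if $V$ is certified under $q_{c+22}$.

*Cost.* Each of the $O(\log m)$ binary searches costs $O(m^3\Lambda\log m)$. Each of the at most $m$ climbs costs $O(m^2\Lambda\sum_jj^{-2})$ for tests and $O(m^2\Lambda)$ for moves. ∎

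**Proof of Theorem 1.2.** The table has four stages. We describe their outcomes in a clean execution.

1. Run a binary search over the levels $0,\dots,1-\epsilon$, asking whether $\mathtt{Find}_{23}$ names a price. By Claim 5.1, the final level satisfies $V\ge V^*-O(\epsilon)$. Either $V=0$, or $V$ is certified under $q_{23}$.
2. Run $\mathtt{Find}_1(V)$. It names the high price $h$ of a certificate under $q_1$.
3. In the cell of $(V,h)$, scan the prices $l<V$, testing (i) by Claim 5.2(a) with $c=0$, and (ii) by Claim 5.2(b). The token parks at some $l$ such that $(l,h)$ certifies $V$ under $q_{-1}$.
4. Move each parking space $(V,h,l)$ to the origin of its own two-price lane, with $d=\min(h-V,V-l)$, keeping the same order. Stay there until the end.

A token with $V=0$, or with no output from stage 2 or 3, idles instead.

The lanes have total width $\sum_{V,h,l}O(\log m/d)=O(m^3\log^2m)$. So everything before the last selling step costs $O(m^3\log^4k)$, and this also bounds the excess sales. By Lemma 3.3 with $x=\epsilon$, the expected revenue is at least
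$$kV^*-O(k/m+m^3\log^4k)=kV^*-O(k^{3/4}\log k).\qquad∎$$

## 6 Lower Bounds

Write $F\preceq G$ if $S_F\le S_G$ pointwise. We couple all distributions by using the same draw of the table and the same quantile for each agent.

**Claim 6.1.** *If $F\preceq G$, then $s_t^F\le s_t^G$ for all $t$.*

*Proof.* When the counts are equal the prices are equal, and a sale under $F$ implies a sale under $G$. When the counts differ, one round cannot reverse their order. ∎

**Proof of Theorem 1.3.** Let $m=\lceil k^{1/4}\rceil$, let $\epsilon=1/(10m)$, and let $\gamma>0$ be a small constant. Suppose a table earns at least $\mathrm{LP}-R$ whenever supply is scarce, where $R=\gamma^4m^3$. We derive a contradiction for large $k$. This suffices, because the offline benchmark is at least $\mathrm{LP}-\sqrt k$.

*The instances.* For $a=1,\dots,m$, let $g_a=\frac14+\frac a{4m}$ and $g_{m+a}=\frac54+\frac a{4m}$. For $a\le2m$, let $p_a=(1+1/g_a)/8\in[\frac5{24},\frac58]$. For $0\le\ell\le m$, put $c_\ell=(1+\epsilon)^\ell\le e^{1/10}$.

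Let $F_\ell$ be supported on $0$ and the points $p_a$, with $S(p_a)=\rho c_\ell g_a$. For $\ell<m$ and $i\le m<j$, let $F_{\ell ij}$ be the same, except that $c_{\ell+1}$ replaces $c_\ell$ at $p_i$ and $p_j$. These are distributions, because $g_{a+1}\ge(1+\epsilon)g_a$ and $S(p_a)\le1.66\rho$. Moreover,
$$F_\ell\preceq F_{\ell ij}\preceq F_{\ell+1}.$$
Supply is scarce for them: prices with $S(p)<\rho$ have $\nu(p)\le\frac3{16}e^{1/10}k<\frac5{24}k=\nu(p_{2m})$.

*Each level has few sales counts.* Let $F^-$ have value $\frac18$ with probability $\rho$, and $0$ otherwise. Here $\mathrm{LP}=k/8$, and the revenue is at most $\frac18(\mathbb Es_t+\rho(n-t))$. Hence $\mathbb Es_t\ge\rho t-8R$.

Let $F^+$ have value $1$ with probability $\rho$, and $\frac34$ otherwise. Here $\mathrm{LP}=k$, so in expectation at most $4R$ items are sold at prices up to $\frac34$. Hence $\mathbb Es_t\le\rho t+4R$.

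Supply is scarce for both, and $F^-\preceq F_0\preceq F_m\preceq F^+$. By Claim 6.1, the gaps $D_t^\ell=s_t^{F_{\ell+1}}-s_t^{F_\ell}\ge0$ satisfy
$$\sum_{\ell<m}\mathbb E D_t^\ell\le12R\quad\text{for every }t.\tag{5}$$

*Wrong prices are rare.* The *type* of a price $p\in(0,p_1]$ is the index $a$ of the smallest $p_a\ge p$. Other prices have no type. Under $F_{\ell ij}$, call a round *wasteful* unless its price has type $i$ or $j$.

Every price satisfies $(p-\frac18)S(p)\le\rho c_{\ell+1}/8$. The slack is at least $\rho\epsilon/8$ in a wasteful round, and at least $\frac18$ at price $0$. Equality holds at $p_i$ and $p_j$, and some mixture of these sells with probability $\rho$, so $\mathrm{LP}\ge k(1+c_{\ell+1})/8$. Since $s_n\le k$, the total expected slack is at most $R$. So in expectation there are at most $8R/(\rho\epsilon)$ wasteful rounds, and at most $8R$ rounds with price $0$.

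*A random window.* Let $T=\lceil\gamma^2m^2/\rho\rceil$ and $N=\rho T$. Choose $\ell,i,j$ uniformly, and choose one of $\lfloor n/T\rfloor$ disjoint windows $(t,t+T]$ uniformly. Let $K$ and $K'$ be the numbers of sales in the window under $F_{\ell ij}$ and $F_\ell$. Under $F_{\ell ij}$, let $\hat\imath\le m$ and $\hat\jmath>m$ be the types in each range that are used most often in the window, with a fixed tie-breaking rule.

Each of the following events has probability $1-O(\gamma)-o(1)$.

1. *At most $\gamma T$ rounds of the window are wasteful, and at most $\gamma N$ have price $0$.* This is Markov's inequality.
2. *$|K-K'|\le\gamma N$.* Indeed, $|K-K'|\le D_t^\ell+D_{t+T}^\ell$, which has mean at most $24\gamma^4m^2$ by (5).
3. *$K$ is within $\gamma N$ of the sum of the sale probabilities in the window.* The difference is a martingale with variance at most $2N$, since price $0$ contributes no variance.
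4. *$K'$ is more than $7\gamma N$ away from both $Nc_{\ell+1}g_i$ and $Nc_{\ell+1}g_j$.* Given $\ell$, the count $K'$ is independent of $(i,j)$, and the possible values of these two quantities are at least $N/(4m)$ apart.
5. *$(\hat\imath,\hat\jmath)\ne(i,j)$.*

To prove the bound for event 5, condition on the table, on $\ell$ and $t$, and on the first $t$ quantiles. As $(i,j)$ varies, the starting count takes at most $D_t^\ell+1$ values. For each such value $s$, let $Q_s$ be the law of $(\hat\imath,\hat\jmath)$ when the window is run from count $s$ with demand $F_\ell$.

Changing the demand to $F_{\ell ij}$ creates a KL divergence of at most $\epsilon^2S/(1-S)\le10\rho\epsilon^2$ per round, where $S\le1.66\rho\le0.83$. By Pinsker's inequality, the law of the window changes by at most $\gamma$ in total variation. So the conditional probability that $(\hat\imath,\hat\jmath)=(i,j)$ is at most
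$$\gamma+\frac1{m^2}\sum_s\sum_{i,j}Q_s(i,j)\le\gamma+\frac{D_t^\ell+1}{m^2}.$$
By (5), this has mean $O(\gamma)+o(1)$.

*The contradiction.* For small $\gamma$ and large $k$, all five events can occur together. Suppose $\hat\imath\ne i$; the other case is symmetric. Type $i$ is used no more often than the wasteful type $\hat\imath$, so all but $2\gamma T$ rounds have type $j$.

Every positive price sells with probability at most $2\rho$. Hence the sale probabilities in the window sum to within $5\gamma N$ of $Nc_{\ell+1}g_j$. By events 2 and 3, $K'$ is within $7\gamma N$ of that value. This contradicts event 4. ∎

For completeness, we account for the remaining term in the upper bounds.

**Claim 6.2.** *Every table earns at least $k^2/(16n)-\sqrt k$ less than the fixed-price benchmark on some distribution.*

*Proof.* Let $F$ have value $\frac14$ with probability $\rho$, and $0$ otherwise. Obtain $G\succeq F$ by moving half of the mass at $\frac14$ to $1$. Fixed prices earn at least $k/4-\sqrt k$ under $F$ and $k/2-\sqrt k$ under $G$.

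Suppose a table earns at least $k/4-R$ and $k/2-R$, respectively. It then sells at least $k-4R$ items in expectation under $F$, and hence also under $G$. Under $G$, every price satisfies $pS(p)\le\frac\rho2-\frac\rho4(S(p)-\frac\rho2)$. Summing over the rounds gives $R\ge\frac\rho4(\frac k2-4R)$, so $R\ge\rho k/16$. ∎

## 7 Conclusions and open questions

When agents are plentiful or supply is scarce, the numbers of remaining items and agents carry enough information to learn any demand distribution. Discarding the history leaves the regret exponent at $2/3$ against one fixed price, and raises it to $3/4$ against the offline benchmark.

Several questions remain. The factor $k^{o(1)}$ in Theorem 1.1 comes from the schedule of Section 4.1, and we do not know whether it can be made polylogarithmic. We also do not know whether a table can achieve regret $\tilde O(\sqrt k)$ for all regular distributions when $n$ is large. Finally, our tables are intricate and give items away to store information. It would be useful to know what is possible if the price must never fall as the stock shrinks, for a given number of remaining agents.

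## Appendix A: Proof of Claim 5.2

Let $K_t$ count the sales of the offer rule if it were never stopped. For a large enough $C$, the test fails if $K_t\le\rho t+O(\Lambda/\eta)$ for all $t$. It passes if $K_t\ge(1+\Omega(\eta))\rho t-O(\Lambda/\eta)$ for all $t$.

**(a)** Rescaling $1+a$ by $(1+\epsilon)^c$ reduces the claim to $c=0$. Use $\mathtt{Probe}(p,\sigma)$ with $\sigma=a+\eta(1+a)/2$. Since $\alpha(1+\sigma)\ge\frac12$, either hypothesis gives $\alpha|q(p)-\sigma|\ge\eta/6$. Now apply (1) and (2).

**(b)** Attach prices to items. After $K$ sales, offer $h$ if $\lfloor\theta(K+1)\rfloor>\lfloor\theta K\rfloor$, and offer $l$ otherwise. After $t$ rounds, let $N_p$ and $K_p$ be the numbers of offers and sales at price $p$. Then $N_h+N_l=t$, and $K_h,K_l$ are within $1$ of $\theta K_t$ and $(1-\theta)K_t$. We apply Lemma 3.2 separately to the offers at each price, and drop the argument $p$ from $q$ and $q_c$.

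*The test fails when it should.* Note that $q_{-1}=q+\epsilon(1+q)\ge\max(q,\epsilon)$. Taking $\gamma=\min(1,\epsilon(1+q)/q)$ gives $K_p\le q_{-1}\cdot(\rho N_p+\Lambda/\epsilon)$. Therefore
$$\rho t\ge K_t\left(\frac\theta{q_{-1}(h)}+\frac{1-\theta}{q_{-1}(l)}\right)-O(\Lambda/\epsilon).$$
If (ii) is false for $q_{-1}$, the bracket exceeds $1$ and the test fails.

*The test passes when it should.* Suppose (ii) holds for $q_1$, so that $q_1>0$ at both prices. Let
$$\tilde q=\frac{q+q_1}2=q_1+\frac\epsilon2(1+q_1)\ge\max\Big(\big(1+\tfrac\epsilon2\big)q_1,\ \tfrac\epsilon2\Big).$$
Taking $\gamma=1-\tilde q/q\ge\epsilon/(4\tilde q)$ gives $K_p\ge\tilde q\cdot(\rho N_p-4\Lambda/\epsilon)$. Therefore
$$\rho t\le K_t\left(\frac\theta{\tilde q(h)}+\frac{1-\theta}{\tilde q(l)}\right)+O(\Lambda/\epsilon)\le\frac{K_t}{1+\epsilon/2}+O(\Lambda/\epsilon),$$
and the test passes. ∎
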